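# A Short Convergence Proof for AdaSketch-Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSketch-Newton (Hong, Na, Mahoney and Kolar, 2023) is an inexact Newton method for nonconvex optimization with equality constraints. It solves each Newton system by randomized sketching and performs line search on an exact augmented Lagrangian with adaptive penalty parameters. We give a short, self-contained proof of its *global almost sure convergence*. The key step compares the inexact direction with a purely tangential one, which reduces the descent property to maximizing two scalar quadratics. We also recover the *local linear and superlinear rates* by expanding the Lagrangian rather than the merit function. The algorithm is unchanged, and the hypotheses are weaker. Third derivatives are never needed, and Lipschitz Hessians are needed only for the quadratic term in the superlinear rate.

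## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and consider

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad c(x)=0. \tag{1}$$

No convexity is assumed. Write $z=(x,\lambda)$ and $\mathcal L(z)=f(x)+\lambda^Tc(x)$. Sequential quadratic programming (SQP) applies Newton's method to the Karush–Kuhn–Tucker (KKT) equation $\nabla\mathcal L(z)=0$. Hong et al. (2023) solve the Newton systems approximately with a randomized solver, and they measure progress by the *exact augmented Lagrangian*

$$\mathcal L_\eta(z)=\mathcal L(z)+\frac{\eta_1}{2}\|c(x)\|^2+\frac{\eta_2}{2}\|\nabla_x\mathcal L(z)\|^2. \tag{2}$$

Their method, AdaSketch-Newton, adjusts $\eta=(\eta_1,\eta_2)$ and the solver tolerance as it runs.

Their main result (Theorem 3.10) states that $\|\nabla\mathcal L(z_k)\|\to0$ almost surely. Their Theorem 4.3 and Corollary 4.4 give the local rates.

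### 1.1 Main Results

We prove these three results as Theorem 3.7, Theorem 4.3 and Corollary 4.4 below. The proofs use only elementary linear algebra, calculus and probability, and they invoke no lemma from the literature. The table compares the two arguments.

| Step | Hong et al. (2023) | This paper |
|---|---|---|
| Descent | Block-matrix estimates for the exact Newton direction, then a perturbation argument (over twenty displays) | One identity for the inexact direction and two scalar quadratics |
| Penalty updates | Three simultaneous thresholds | One threshold, on $\eta_2$ |
| Termination of the solver | Three lemmas, using spanning times, negative binomial bounds and a determinant bound of Patel et al. (2021) | One mean-square contraction |
| Unit stepsize | The Hessian of $\mathcal L_\eta$, which involves third derivatives | A first-order expansion of $\nabla\mathcal L$ |

The largest saving is in the first row. We never estimate the slope of the exact Newton direction. Instead, we treat the constraint violation as an error in the right-hand side of the Newton system, just like the solver residual. Without these two errors, the primal step lies in the null space of the Jacobian, where the curvature assumption applies directly.

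### 1.2 Related Literature

To our knowledge, the original argument is the only earlier proof of these theorems. Several of our ingredients are known, and we credit them by topic.

**Randomized solvers.** Sketch-and-project and its mean-square analysis are due to Gower and Richtárik (2015). Our Lemma 3.5 is their argument (see their Lemma 4.3 and Theorem 4.6), together with a check that the expected projector is positive definite. Na and Mahoney (2022) and Ye and Na (2026) use this contraction in stochastic SQP, where they assume a lower bound on that matrix.

**Exact augmented Lagrangians.** Merit functions of type (2) go back to Di Pillo and Grippo (1979), and Bertsekas (1982) used them to globalize Newton's method. The closest predecessor of Hong et al. (2023) is Na et al. (2021), whose Lemma 5.1 gives the bound on the inverse KKT matrix that we reprove in Lemma 3.4. A slope identity similar to (11), for a different direction and merit function, appears in Na et al. (2022, Lemma 10). Separating tangential from normal motion is standard in SQP (e.g., Byrd et al., 2008).

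Among later works, Ye and Na (2026) also prove descent for the exact direction first and then transfer it to the sketched one. Bhan et al. (2026) carry the adaptive design over to optimal control, taking termination of the inner solvers as an assumption.

**Line search and local rates.** The last step of our global proof is the textbook argument for the Armijo rule (Bertsekas, 1999, Proposition 1.2.1). The principle that a Newton-like step gains about half of its slope is classical (Dennis and Moré, 1977), and Facchinei (1995) extended it beyond twice differentiable functions. Our error recursion follows Dembo et al. (1982).

**Notation.** Norms are Euclidean or spectral, and $\vee,\wedge$ denote maximum and minimum. Let $G$ be the Jacobian of $c$, and set

$$p=\nabla_x\mathcal L,\qquad g=\nabla\mathcal L=(p,c),\qquad H=\nabla_x^2\mathcal L,\qquad D=\operatorname{diag}(\eta_2I_n,\eta_1I_m).$$

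Thus $\mathcal L_\eta=\mathcal L+\frac12g^TDg$. Directions are written $d=(d_x,d_\lambda)$. A subscript $k$ refers to iteration $k$, and we drop it when the iteration is fixed.

## 2. AdaSketch-Newton

This section restates the method of Hong et al. (2023). At $z_k$, it chooses a symmetric modification $B_k$ of $H_k$ and looks for a direction $d$ with small residual

$$r=\Gamma_kd+g_k,\qquad \Gamma_k=\begin{pmatrix}B_k&G_k^T\\G_k&0\end{pmatrix}. \tag{3}$$

### 2.1 Randomized Iterative Sketching

Starting from $d_{k,0}=0$, the solver draws random matrices $S_{k,j}$ with $n+m$ rows and computes

$$d_{k,j+1}=d_{k,j}-\Gamma_kS_{k,j}\big(S_{k,j}^T\Gamma_k^2S_{k,j}\big)^\dagger S_{k,j}^Tr_{k,j}. \tag{4}$$

Here $r_{k,j}$ is the residual of $d_{k,j}$, and $\dagger$ denotes the pseudoinverse. We regard (4) as an infinite sequence, of which the method reads an initial segment.

### 2.2 Adaptive Step Acceptance Condition

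Let $\sigma_k$ be the least singular value of $G_k$, and let $\Upsilon_k=\|G_k\|\vee\|H_k\|\vee1$. For inputs $\xi_B>0$ and $\beta\in(0,\frac12)$, define

$$\Psi_k=\frac{20(\|B_k\|^2\vee1)}{(\xi_B\wedge1)(\sigma_k^2\wedge1)},\qquad \delta_k^{\rm trial}(\eta)=\frac{(\frac12-\beta)\eta_2}{(1+\eta_1+\eta_2)\Upsilon_k^2\Psi_k^2}. \tag{5}$$

The method maintains a tolerance $\delta$ and uses a prescribed sequence $\theta_k\in(0,1]$. It accepts $d$ when two tests are passed.

**Accuracy condition.**

$$\|r\|\le\frac{\theta_k\delta\,\|g_k\|}{\|\Gamma_k\|\Psi_k}. \tag{6}$$

**Descent condition.**

$$s:=\nabla\mathcal L_\eta(z_k)^Td\le-\frac{\eta_2}{2}\|g_k\|^2. \tag{7}$$

A direction that passes (6) but fails (7) causes a *penalty update*, performed from left to right:

$$\eta_1\leftarrow\nu^2\eta_1,\qquad\eta_2\leftarrow\eta_2/\nu,\qquad\delta\leftarrow(\delta/\nu^4)\wedge\delta_k^{\rm trial}(\eta), \tag{8}$$

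where $\nu>1$ is fixed.

### 2.3 Line Search and Iterate Update

Let $d_k,r_k,s_k,\eta_k,\delta_k$ denote the values at acceptance, and fix $\rho\in(0,1)$. The stepsize $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ that satisfies the Armijo condition

$$\mathcal L_{\eta_k}(z_k+\alpha d_k)\le\mathcal L_{\eta_k}(z_k)+\alpha\beta s_k. \tag{9}$$

Some rule of this kind is needed, since arbitrarily short steps satisfy (9). Backtracking is the one named by Hong et al. in the proof of their Lemma 3.9.

> **Algorithm 1** (AdaSketch-Newton)
>
> **Input:** $z_0$, $\{\theta_k\}$, $\xi_B$, $\beta$, $\nu$, $\rho$, and initial values $\bar\eta_1,\bar\eta_2>0$, $\bar\delta\in(0,1)$ of $\eta_1,\eta_2,\delta$.
>
> For $k=0,1,2,\dots$:
>
> 1. Form $g_k$ and $\Gamma_k$. Set $\delta\leftarrow\delta\wedge\delta_k^{\rm trial}(\eta)$ and $d\leftarrow0$.
> 2. While (6) or (7) fails:
>    - (a) while (6) fails, replace $d$ by the next term of (4);
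>    - (b) if (7) fails, apply (8).
> 3. Find $\alpha_k$ by backtracking and set $z_{k+1}=z_k+\alpha_kd_k$.

By construction, $\delta_k$ is nonincreasing, lies in $(0,1)$, and is at most $\delta_k^{\rm trial}(\eta_k)$.

## 3. Well-posedness and Global Convergence

We work under three assumptions.

**Assumption 3.1.** All iterates lie in a convex compact set $\mathcal X\times\Lambda$.

**Assumption 3.2.** There are constants $\xi_G,\Upsilon_B>0$ such that, for every $k$, we have $G_kG_k^T\succeq\xi_GI$, $\|B_k\|\le\Upsilon_B$, and $u^TB_ku\ge\xi_B\|u\|^2$ for all $u\in\ker G_k$.

**Assumption 3.3.** The sketches $S_{k,0},S_{k,1},\dots$ are independent copies of a random matrix $S$, drawn independently of the past. For each $w\ne0$, we have $\mathbb P(S^Tw\ne0)>0$.

These are Assumptions 3.1–3.3 of Hong et al. with two requirements removed: Lipschitz continuity of the Hessians, and a uniform lower bound on the probability. Note that Assumption 3.2 gives $20\le\Psi_k\le\Psi_{\max}$ for a constant $\Psi_{\max}$.

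The first two lemmas concern the linear system.

**Lemma 3.4 (Size of the direction).** *Under Assumption 3.2, $\Gamma_k$ is invertible and $\|\Gamma_k^{-1}\|\le\Psi_k/2$. Every $d$ that passes (6) satisfies*

$$\|r\|\le\delta\|g_k\|,\qquad\|d\|\le\Psi_k\|g_k\|. \tag{10}$$

**Lemma 3.5 (Convergence of the solver).** *Under Assumptions 3.2 and 3.3, almost surely, $r_{k,j}\to0$ as $j\to\infty$ for every iteration $k$ that the algorithm reaches.*

This is the only use of probability. Everything that follows holds on each run for which the conclusion of Lemma 3.5 holds.

Next we compute the slope of an arbitrary direction. We have $\nabla\mathcal L_\eta=g+\nabla^2\mathcal L\,Dg$, and (3) gives $\nabla^2\mathcal L\,d=r-g+\big((H-B)d_x,\,0\big)$. Therefore

$$s=g^Td+g^TD(r-g)+\eta_2\,p^T(H-B)d_x. \tag{11}$$

This identity yields the key estimate.

**Lemma 3.6 (Descent).** *Under Assumptions 3.1 and 3.2, there is a constant $C_0>0$ such that, at any moment of the algorithm, every $d$ that passes (6) satisfies*

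$$s\le-\big(\eta_2-C_0\eta_2^2\big)\|g_k\|^2. \tag{12}$$

Once $\eta_2\le1/(2C_0)$, the accuracy condition therefore implies the descent condition, and the merit function stops changing. From then on, the algorithm is an ordinary descent method.

**Theorem 3.7 (Global convergence).** *Under Assumptions 3.1–3.3, the following hold almost surely. Every iteration of Algorithm 1 finishes, only finitely many penalty updates occur, and $\|\nabla\mathcal L(z_k)\|\to0$ as $k\to\infty$.*

The proofs are in Appendix A.

## 4. Local Convergence

For the rates, we keep Assumption 4.2 of Hong et al. and drop their Assumption 4.1 on third derivatives.

**Assumption 4.1.** $\|H_k-B_k\|=O(\tau_k)$ for some sequence $\tau_k\to0$.

The three statements below hold almost surely on the event that $z_k$ converges to a point $z^\star$. In particular, $z^\star$ may be any local solution of (1).

**Lemma 4.2 (Unit stepsize).** *Under Assumptions 3.1–3.3 and 4.1, $\alpha_k=1$ for all large $k$.*

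**Theorem 4.3 (Local linear convergence).** *Suppose that Assumptions 3.1–3.3 and 4.1 hold and that $\theta_k=\theta\in(0,1]$ for all $k$. Fix any index $K$. Then $\theta\delta_K<1$, and for all large $k$ we have $\alpha_k=1$ and*

$$\|z_{k+1}-z^\star\|\le\theta\delta_K\|z_k-z^\star\|.$$

Hong et al. state this with the factor $(1+\varphi)\theta\delta_K$, where $\varphi>0$ and $K$ is an index after which the parameters are constant. Theorem 4.3 contains that statement. Since it holds for every $K$, we do not need $\delta_k$ to become constant.

**Corollary 4.4 (Local superlinear convergence).** *Suppose that Assumptions 3.1–3.3 and 4.1 hold and that $\theta_k\to0$. Then $\alpha_k=1$ for all large $k$, and $\|z_{k+1}-z^\star\|=o(\|z_k-z^\star\|)$. If the Hessians of $f$ and of the components of $c$ are Lipschitz on $\mathcal X$, as Hong et al. assume, then*

$$\|z_{k+1}-z^\star\|\le O(\theta_k+\tau_k)\|z_k-z^\star\|+O\big(\|z_k-z^\star\|^2\big).$$

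The proofs are in Appendix B.

## 5. Conclusion

The convergence theory of AdaSketch-Newton rests on the slope identity (11). Globally, it shows that the penalty update makes the unfavorable terms of order $\eta_2^2$, while the favorable term is of order $\eta_2$. Locally, it shows that a full step gains about half of its slope. The solver enters only through the fact that its residuals tend to zero, so the same proofs cover any convergent linear solver, randomized or not.

## Appendix A. Proofs of Section 3

### A.1 Proof of Lemma 3.4

Put $M=\|B\|\vee1$, $\xi=\xi_B\wedge1$ and $\sigma=\sigma_k\wedge1$. Suppose that $\Gamma(u,v)=(a,b)$ has norm at most one. Write $u=u_0+u_1$ with $u_0\in\ker G$ and $u_1\perp\ker G$. The relations

$$Gu_1=b,\qquad\xi\|u_0\|^2\le u_0^TBu_0=u_0^T(a-Bu_1),\qquad G^Tv=a-Bu$$

give, in turn, $\|u_1\|\le1/\sigma$, $\|u_0\|\le2M/(\xi\sigma)$ and $\|v\|\le4M^2/(\xi\sigma^2)$. Hence $\|(u,v)\|\le7M^2/(\xi\sigma^2)\le\Psi/2$. This proves that $\Gamma$ is invertible with $\|\Gamma^{-1}\|\le\Psi/2$.

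In particular $\|\Gamma\|\Psi\ge1$, so (6) gives $\|r\|\le\delta\|g\|\le\|g\|$. Then $\|d\|=\|\Gamma^{-1}(r-g)\|\le\Psi\|g\|$. ∎

### A.2 Proof of Lemma 3.5

Condition on the history up to the formation of $g_k$ and $\Gamma=\Gamma_k$, and put $e_j=\Gamma^{-1}r_{k,j}$. Then (4) reads $e_{j+1}=(I-W_j)e_j$, where $W_j$ is the orthogonal projector onto the column space of $\Gamma S_{k,j}$.

Fix $e\ne0$. We have $W_je\ne0$ exactly when $S_{k,j}^T\Gamma e\ne0$, which has positive probability. Thus $e^T\mathbb E[W_j]e=\mathbb E\|W_je\|^2>0$. The matrix $\mathbb E[W_j]$, which does not depend on $j$, therefore has least eigenvalue $\mu>0$. Since $W_j$ is independent of $e_j$,

$$\mathbb E\|e_{j+1}\|^2=\mathbb E\|e_j\|^2-\mathbb E[e_j^TW_je_j]\le(1-\mu)\,\mathbb E\|e_j\|^2.$$

So $\sum_j\|e_j\|^2$ has finite expectation, and $r_{k,j}=\Gamma e_j\to0$ almost surely. The union over $k$ of the exceptional events is still a null event. ∎

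### A.3 Proof of Lemma 3.6

Here $C$ denotes constants that depend only on the inputs, the constants in Assumption 3.2, and $\max_{\mathcal X\times\Lambda}\|H\|$. After a total of $N\ge0$ penalty updates, we have $\eta_1=\bar\eta_1\nu^{2N}$, $\eta_2=\bar\eta_2\nu^{-N}$ and $\delta\le\bar\delta\nu^{-4N}$. Hence, at all times,

$$\eta_2\le C,\qquad 1/\eta_1\le C\eta_2^2,\qquad(1+\eta_1+\eta_2)\delta\le C\eta_2^2. \tag{13}$$

Define the tangential direction $(u,v)=-\Gamma^{-1}(p,0)$. It satisfies $Gu=0$ and $Bu+G^Tv=-p$, and $d-(u,v)=\Gamma^{-1}\big(r-(0,c)\big)$. By Assumption 3.2 and Lemma 3.4,

$$p^Tu=-u^TBu\le-\xi_B\|u\|^2,\qquad\|d_x-u\|\le C\big(\|c\|+\delta\|g\|\big). \tag{14}$$

Now add $\eta_2\|g\|^2$ to (11), write $d_x=u+(d_x-u)$, and apply (10), (14) and $\eta_2\le C$:

$$
\begin{aligned}
s+\eta_2\|g\|^2
&=p^T\big(I+\eta_2(H-B)\big)d_x+c^T(d_\lambda+\eta_2c)-\eta_1\|c\|^2+g^TDr\\
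&\le\Big(C\eta_2\|g\|\|u\|-\xi_B\|u\|^2\Big)+\Big(C\|g\|\|c\|-\eta_1\|c\|^2\Big)+C(1+\eta_1+\eta_2)\delta\|g\|^2.
\end{aligned}
$$

Since $at-bt^2\le a^2/(4b)$ for $b>0$, the two large brackets are at most $C\eta_2^2\|g\|^2$ and $C\|g\|^2/\eta_1$, respectively. By (13), each of the three terms is at most $C\eta_2^2\|g\|^2$. This is (12). ∎

### A.4 Proof of Theorem 3.7

Fix a run on which the conclusion of Lemma 3.5 holds.

*Well-posedness.* By Lemma 3.6, a penalty update can occur only while $\eta_2>1/(2C_0)$. Each update divides $\eta_2$ by $\nu$, so there are finitely many in the whole run.

If $g_k=0$, then $d=0$ and $\alpha_k=1$ are accepted at once. Otherwise the right side of (6) is positive, so Step 2(a) always ends. Each pass through Step 2 ends in acceptance or in a penalty update, so Step 2 ends too. Backtracking ends because $\mathcal L_\eta$ is continuously differentiable and $s_k<0$.

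*Convergence.* Let $\eta$ be the final value of the penalty parameters. For large $k$, (7) and (9) give

$$\mathcal L_\eta(z_k)-\mathcal L_\eta(z_{k+1})\ge\tfrac12\beta\eta_2\,\alpha_k\|g_k\|^2.$$

Since $\mathcal L_\eta$ is bounded on $\mathcal X\times\Lambda$, it follows that $\alpha_k\|g_k\|^2\to0$.

Suppose that $\|g_k\|\ge\epsilon>0$ along a subsequence. Along it $\alpha_k\to0$, so for large $k$ the stepsize $\alpha_k/\rho$ was rejected. By the mean value theorem, some $y_k$ between $z_k$ and $z_k+(\alpha_k/\rho)d_k$ satisfies $\nabla\mathcal L_\eta(y_k)^Td_k>\beta s_k$. Hence

$$\big(\nabla\mathcal L_\eta(y_k)-\nabla\mathcal L_\eta(z_k)\big)^Td_k>-(1-\beta)s_k\ge\tfrac12(1-\beta)\eta_2\epsilon^2.$$

The directions $d_k$ are bounded by (10), so $y_k-z_k\to0$. As $\nabla\mathcal L_\eta$ is uniformly continuous on bounded sets, the left side tends to zero. This contradiction shows that $g_k\to0$. ∎

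## Appendix B. Proofs of Section 4

Fix a run on which the conclusions of Theorem 3.7 hold and $z_k\to z^\star$. Then $\nabla\mathcal L(z^\star)=0$, the vector $\eta$ is eventually constant, and $\|d_k\|=O(\|g_k\|)\to0$ by (10). Assumption 4.1 gives $\Gamma_k\to\nabla^2\mathcal L(z^\star)$.

### B.1 Proof of Lemma 4.2

We drop the index $k$, and all $o(\cdot)$ terms refer to $k\to\infty$. Since $\nabla^2\mathcal L$ is continuous and $\Gamma d=r-g$,

$$\nabla\mathcal L(z+td)=g+t(r-g)+o(\|g\|)\qquad\text{uniformly in }t\in[0,1].$$

Integrating this against $d$ gives the change in $\mathcal L$, and setting $t=1$ gives the change in the penalty term. Thus

$$
\begin{aligned}
\mathcal L_\eta(z+d)-\mathcal L_\eta(z)
&=\tfrac12(g+r)^Td+\tfrac12r^TDr-\tfrac12g^TDg+o(\|g\|^2)\\
&=\tfrac12s+\tfrac12r^T\big(d+D(r-g)\big)+o(\|g\|^2),
\end{aligned}
$$

where the second line uses (11) and $H_k-B_k\to0$. By (10), $\delta\le\delta^{\rm trial}(\eta)$ and $\Psi\ge20$,

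$$\tfrac12r^T\big(d+D(r-g)\big)\le\delta\Psi(1+\eta_1+\eta_2)\|g\|^2\le\tfrac1{20}\big(\tfrac12-\beta\big)\eta_2\|g\|^2.$$

Combining these with (7), we obtain

$$\mathcal L_\eta(z+d)-\mathcal L_\eta(z)-\beta s\le-\tfrac9{20}\big(\tfrac12-\beta\big)\eta_2\|g\|^2+o(\|g\|^2).$$

The right side is nonpositive for large $k$, so (9) holds with $\alpha=1$. ∎

### B.2 Proofs of Theorem 4.3 and Corollary 4.4

Put $w_k=z_k-z^\star$ and $q_k=g_k-\Gamma_kw_k$. Since $g_k=\int_0^1\nabla^2\mathcal L(z^\star+tw_k)w_k\,dt$, we have

$$\|q_k\|\le\omega_k\|w_k\|,\qquad\omega_k:=\max_{0\le t\le1}\big\|\nabla^2\mathcal L(z^\star+tw_k)-\Gamma_k\big\|\to0.$$

For large $k$, Lemma 4.2 gives $w_{k+1}=w_k+d_k=\Gamma_k^{-1}(r_k-q_k)$. Also $\|g_k\|/\|\Gamma_k\|\le\|w_k\|+\Psi_k\|q_k\|$, because $\|\Gamma_k\|\Psi_k\ge1$. By Lemma 3.4, (6) and $\theta_k\delta_k<1$,

$$\|w_{k+1}\|\le\frac{\theta_k\delta_k\|g_k\|}{2\|\Gamma_k\|}+\frac{\Psi_k}{2}\|q_k\|\le\Big(\tfrac12\theta_k\delta_k+\Psi_{\max}\,\omega_k\Big)\|w_k\|. \tag{15}$$

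Suppose that $\theta_k=\theta$. For large $k$, we have $\delta_k\le\delta_K$ and $\Psi_{\max}\omega_k\le\frac12\theta\delta_K$. So (15) proves Theorem 4.3.

Suppose instead that $\theta_k\to0$. Then the factor in (15) tends to zero. If the Hessians are Lipschitz on $\mathcal X$, then $\nabla^2\mathcal L$ is Lipschitz on the convex compact set $\mathcal X\times\Lambda$, which contains $z_k$ and $z^\star$. Hence $\omega_k=O(\tau_k+\|w_k\|)$, and (15) proves Corollary 4.4. ∎
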